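# Online Stochastic Optimization over the Whole Wasserstein Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Li and Zhang proved that dual gradient descent has regret $O(\sqrt T+W_T)$ for online optimization under budget constraints. Here $W_T$ adds up the Wasserstein distances between the true and the estimated distribution of each request, and the requests are independent. The same number $W_T$ is the Wasserstein distance between the laws of the two whole sequences. We ask what happens on the rest of that Wasserstein ball, where requests may depend on each other arbitrarily. Equivalently, an adversary sees the entire sample path before perturbing it.

We prove that the unmodified algorithms keep the optimal regret $O(\sqrt T+W_T)$ on the whole ball, both with and without a prior estimate. The proof compares the algorithm, path by path, with a copy of itself that uses twice the step size. When the prior satisfies quadratic dual growth, a variant attains the optimal rate $O(\log T+W_T)$. The form of the update is essential. Lazy projection and multiplicative weights are equally good for independent requests, but at distance $W_T\le1$ their worst-case regret is $\tilde\Theta(T^{3/4})$ with the usual step size and $\tilde\Theta(T^{2/3})$ with the best one.

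## 1. Introduction

A decision maker holds $m$ budgets and serves $T$ requests in sequence. Each request is observed and then answered by an irrevocable action, which earns a reward and draws on the budgets. Regret is measured against the best allocation in hindsight.

Jiang, Li and Zhang (2025), henceforth JLZ, study this problem when request $t$ has an unknown distribution $\mathcal P_t$ and an estimate $\hat{\mathcal P}_t$ is available. Their *informative gradient descent* (IGD) has regret $O(\sqrt T+W_T)$, where $W_T=\sum_t\mathcal W(\mathcal P_t,\hat{\mathcal P}_t)$. Their *uninformative gradient descent* (UGD) needs no estimate and has the same guarantee, with $W_T$ measuring the distance from stationarity.

These theorems let every marginal distribution be wrong, but they require independence to hold exactly. Independence is also a modeling choice, and the metric of JLZ can already measure its failure. Indeed, $W_T$ is the optimal transport cost between $\bigotimes_t\mathcal P_t$ and $\bigotimes_t\hat{\mathcal P}_t$ on the space of sequences. Their uncertainty set therefore consists of the product measures in a Wasserstein ball. This leads to our question.

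> *Does the regret bound hold on the whole ball?*

There is reason for doubt. A law in the ball is produced by an adversary who draws all $T$ requests from the prior, inspects them, and then perturbs them at expected total cost $W_T$. Today's price can then be correlated with tomorrow's demand, so the martingale step in the usual primal-dual analysis is lost. Multistage problems are in general unstable in the ordinary Wasserstein distance for this kind of reason.

### 1.1. Main Results and Contributions

We answer the question affirmatively. Our basic result is deterministic (Theorem 1). For any two request sequences at distance $d$, the regret of IGD on the first exceeds the regret of IGD *with twice the step size* on the second by at most $O(d+\sqrt T)$. We apply it with the unperturbed sample as the second sequence. The faster run never sees the adversary, so the classical analysis applies to it.

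It follows that IGD and UGD have regret $O(\sqrt T+W_T)$ for every law in the ball (Theorems 2 and 3). The algorithms are unchanged, they do not know $W_T$, and no logarithm is lost. The coefficient of $W_T$ no longer grows with $m$. For UGD, the adversary may also insert, delete and reschedule requests at unit cost.

The method also works below the $\sqrt T$ scale. If the dual functions of the prior grow quadratically, IGD with a doubling step size has regret $O(\log T+W_T)$ on the whole ball, which is optimal (Theorem 4). No regularity is required of the true law.

Finally, these results do not follow from low regret and slow movement of the prices. Those two properties give $O(1/\eta+T\sqrt\eta+W_T)$ for step size $\eta$ (Proposition 1). We show that this is tight up to a logarithm for a class of rules that price each resource by its cumulative overspending (Theorem 5). The class contains multiplicative weights. It also contains the algorithm obtained from IGD by moving the projection outside the recursion.

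| Price update | Independent requests | Whole ball |
|---|---|---|
| IGD and UGD | $O(\sqrt T+W_T)$ (JLZ) | $O(\sqrt T+W_T)$ |
| Lazy or multiplicative, $\eta=T^{-1/2}$ | $O(\sqrt T+W_T)$ | $\tilde\Theta(T^{3/4})$ at $W_T=1$ |
| Lazy or multiplicative, best $\eta$ | $O(\sqrt T+W_T)$ | $\tilde\Theta(T^{2/3})$ at $W_T=1$ |

### 1.2. Other Related Literature

The closest work besides JLZ is Balseiro, Lu and Mirrokni (2023). They analyze dual mirror descent under independent inputs corrupted in total variation, under ergodic inputs, and under periodic inputs. Li, Sun and Ye (2023) treat random order. These conditions can all fail arbitrarily close to a product measure (Example 2). With finitely many request types, Vera and Banerjee (2021) and Li and Zhang (2026) obtain constant regret under conditions on type counts that allow dependence. Their constants depend on the type set and on the smallest arrival probability.

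Another line of work weakens what is known about the prior. A single sample per period suffices in Balseiro, Kumar et al. (2023), Ghuge et al. (2025), Xu et al. (2026) and Faw et al. (2026). The first of these also allows a Wasserstein shift, as do Yang et al. (2026) for welfare maximization. The single-sample model keeps the online requests independent. Argue et al. (2022) and Ghuge et al. (2025) study outliers and value augmentations. There the amount of corruption is unlimited but the benchmark is the uncorrupted part of the input, so the guarantees are not comparable with ours.

Our distance is the $\bar d$ distance of Ornstein (1974), and its edit version follows the $\bar f$ distance of Feldman (1976). Our adversary is a sequential analogue of strong contamination in statistics (Diakonikolas and Kane 2023). Stability of general multistage problems requires stronger, adapted distances (Pflug and Pichler 2012, Backhoff-Veraguas et al. 2020).

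Tracking the distance between two subgradient runs with the *same* step size is standard in stability analysis (Bassily et al. 2020). Our comparison of two step sizes has relatives for linear losses: the mix loss of Hedge is monotone in the learning rate (de Rooij et al. 2014), and Gofer and Mansour (2016) bound regret from below on individual sequences. We have not found the perturbed inequality for convex losses, or any guarantee on the whole ball for this model, in earlier work.

## 2. Problem Formulation

### 2.1. Model and Assumptions

A request $\theta\in\Theta$ specifies a reward $f(\cdot;\theta)$ and a consumption vector $g(\cdot;\theta)\in\mathbb R^m$ on an action set $\mathcal X$. For a sequence $\mathcal H=(\theta_1,\dots,\theta_T)$ and a budget vector $c$, the offline optimum is
$$R^*(\mathcal H)=\max\Big\{\sum_t f(x_t;\theta_t):\ \sum_t g(x_t;\theta_t)\le c,\ x_t\in\mathcal X\Big\}.$$

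**Assumption 1.**

- (a) $\mathcal X$ is compact and convex, and it contains $0$. The function $f(\cdot;\theta)$ is continuous and concave, and each $g_i(\cdot;\theta)$ is continuous and convex.
- (b) $|f|\le1$, $g\in[0,1]^m$, $f(0;\theta)=0$, $g(0;\theta)=0$ and $0<c_i\le T$.
- (c) There is $q>0$ such that $f(x;\theta)\le q\,g_i(x;\theta)$ whenever $g_i(x;\theta)>0$.

This is the assumption of JLZ with independence removed and the normalizations made explicit. We write $\bar q=q+1$ and use $\|\cdot\|$ for the Euclidean norm. As in JLZ, $\Theta$ carries the metric
$$\rho(\theta,\theta')=\sup_{x\in\mathcal X}\big\|(f,g)(x;\theta)-(f,g)(x;\theta')\big\|_\infty .$$
We take $\Theta$ to be Polish and break ties by a fixed measurable rule.

### 2.2. Performance Measure

A policy $\pi$ chooses $x_t$ from $\theta_1,\dots,\theta_t$ and never exceeds the budgets. Its regret $\mathrm{Reg}_T(\mathcal H,\pi)$ is $R^*(\mathcal H)$ minus its total reward. For a law $\mathcal P$ on $\Theta^T$, we write $\mathrm{Reg}_T(\mathcal P,\pi)$ for the expected regret. Define
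$$d(\mathcal H,\hat{\mathcal H})=\sum_t\rho(\theta_t,\hat\theta_t),\qquad \mathcal W(\mathcal P,\hat{\mathcal P})=\inf\ \mathbb E\,d(\mathcal H,\hat{\mathcal H}),$$
where the infimum is over all couplings of $\mathcal H\sim\mathcal P$ and $\hat{\mathcal H}\sim\hat{\mathcal P}$.

Every coupling costs at least the sum of the marginal distances. For two product measures, coupling each period separately achieves this sum. So on product measures, $\mathcal W$ is exactly the deviation budget of JLZ.

### 2.3. Examples

Two other extensions of that budget suggest themselves, and the following examples explain our choice. Both have one resource, $\mathcal X=[0,1]$, $f=r_tx$ and $g=x$.

**Example 1 (marginals are too weak).** Let $c=T/2$ and $r_t=1/2$ in the first half. In the second half, the prior has independent fair coins $r_t\in\{0,1\}$, while the truth repeats a single coin. All marginals agree. Yet every policy earns at most $T/4$ in expectation, against $3T/8$ offline.

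**Example 2 (conditional laws are too strong).** Conditioning on the past in the proof of JLZ gives a bound in terms of
$$\mathbb E\sum_t\mathcal W\big(\mathrm{Law}(\theta_t\mid\theta_1,\dots,\theta_{t-1}),\hat{\mathcal P}_t\big).$$
Let the prior have $r_1=1/2$ followed by independent fair coins. Let the truth differ only in that $r_1=1/2+\epsilon\sum_{t\ge2}2^{-t}r_t$. The first request now determines all the others. The displayed sum is at least $(T-1)/2$ and the process does not mix, although $\mathcal W(\mathcal P,\hat{\mathcal P})\le\epsilon$.

## 3. Informative Gradient Descent on Individual Sequences

### 3.1. Dual Problem and Algorithm

For $p\ge0$ let $h(p;\theta)=\max_{x}\{f(x;\theta)-p^\top g(x;\theta)\}\in[0,1]$. The zero action is strictly feasible, so strong duality gives
$$R^*(\mathcal H)=\min_{p\ge0}\Big\{c^\top p+\sum_t h(p;\theta_t)\Big\}.\tag{1}$$
The first lemma removes a factor of order $m$ from Lemma 3 of JLZ.

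**Lemma 1.** *For all $p\ge0$, $|h(p;\theta)-h(p;\theta')|\le\bar q\,\rho(\theta,\theta')$. Consequently, $|R^*(\mathcal H)-R^*(\mathcal H')|\le\bar q\,d(\mathcal H,\mathcal H')$.*

A *plan* is a sequence $\gamma_t\in[0,1]^m$ with $\sum_t\gamma_t\le c$. The algorithm below is that of JLZ, who take $\eta=T^{-1/2}$.

**Algorithm 1: IGD$(\gamma,\eta)$.** Set $p_1=0$. In each period $t$:

1. Observe $\theta_t$ and choose a virtual action $\tilde x_t\in\arg\max_x\{f(x;\theta_t)-p_t^\top g(x;\theta_t)\}$.
2. Play $\tilde x_t$ if the remaining budgets allow it. Otherwise play $0$.
3. Set $v_t=\gamma_t-g(\tilde x_t;\theta_t)$ and $p_{t+1}=(p_t-\eta v_t)^+$.

Put $\ell_t(p;\theta)=\gamma_t^\top p+h(p;\theta)$. Then $v_t$ is a subgradient of $\ell_t(\cdot;\theta_t)$ at $p_t$, with $\|v_t\|^2\le m$, and
$$f(\tilde x_t;\theta_t)=\ell_t(p_t;\theta_t)-p_t^\top v_t .\tag{2}$$
Let $R_\eta(\mathcal H)$ be the reward of the algorithm, and let $D_\eta(\mathcal H)=\sum_t\ell_t(p_t;\theta_t)$ be its cumulative dual loss. The two are close on every sequence. The left inequality below is the argument of JLZ.

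**Lemma 2.** *For every plan, every $\eta\in(0,1]$ and every $\mathcal H$, the prices stay in $[0,\bar q]^m$, and*
$$D_\eta(\mathcal H)-\frac{m\eta T}2-\frac{m\bar q^2}{\eta}\ \le\ R_\eta(\mathcal H)\ \le\ D_\eta(\mathcal H)+\frac{m\bar q^2}{2\eta}.$$

### 3.2. Comparison of Two Step Sizes

By Lemma 2, a reward guarantee amounts to a *lower* bound on the loss of gradient descent. Usually independence supplies this bound. We obtain it from a second run.

**Lemma 3.** *Let $\Pi$ be the Euclidean projection onto a closed convex set. Let $\ell,\ell'$ be convex functions with $|\ell-\ell'|\le\epsilon$ on that set. Take points $p,p'$ in the set and subgradients $v\in\partial\ell(p)$, $v'\in\partial\ell'(p')$ of norm at most $G$. For $\eta>0$ and $\lambda\ge1$, put $p_+=\Pi(p-\eta v)$ and $p'_+=\Pi(p'-\lambda\eta v')$. Then*
$$\frac{\|p_+-p'_+\|^2-\|p-p'\|^2}{2\eta}\le(\lambda-1)\big(\ell(p)-\ell'(p')\big)+(\lambda+1)\epsilon+\frac{(\lambda+1)^2}{2}\eta G^2 .$$

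For $\lambda=1$ the losses cancel. With $\eta=T^{-1/2}$, one learns only that the two prices stay within a constant of each other. For $\lambda=2$ the loss difference survives and the left side telescopes. Thus the slower run cannot have a much smaller total loss than the faster one, however its input is perturbed.

**Theorem 1.** *For every plan $\gamma$, every $\eta\in(0,1/2]$ and all sequences $\mathcal H,\mathcal H'$,*
$$\mathrm{Reg}_T\big(\mathcal H,\mathrm{IGD}(\gamma,\eta)\big)\le\mathrm{Reg}_T\big(\mathcal H',\mathrm{IGD}(\gamma,2\eta)\big)+4\bar q\,d(\mathcal H,\mathcal H')+5m\eta T+\frac{2m\bar q^2}{\eta}.$$

Theorem 1 can be integrated against any coupling. So a regret bound for step size $2\eta$ under any input model, independent or not, extends to a Wasserstein neighborhood of that model for step size $\eta$.

## 4. Dependent Environment with Prior Estimate

Let $\hat{\mathcal P}=\bigotimes_t\hat{\mathcal P}_t$ be the prior estimate. Its deterministic relaxation is
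$$R^{\rm UB}=\max_{x_t(\cdot)}\Big\{\sum_t\mathbb E f(x_t(\hat\theta_t);\hat\theta_t):\ \sum_t\mathbb E\,g(x_t(\hat\theta_t);\hat\theta_t)\le c\Big\}.$$
Fix an optimal solution $\hat x_t(\cdot)$ and an optimal multiplier $p^*$, and put $\hat\gamma_t=\mathbb E\,g(\hat x_t(\hat\theta_t);\hat\theta_t)$. This is the plan of JLZ, with ties resolved by an optimal primal solution.

Write $\hat L_t(p)=\mathbb E\,\ell_t(p;\hat\theta_t)$. Using the action $\hat x_t$ in the definition of $h$ gives $\hat L_t(p)\ge\mathbb Ef(\hat x_t(\hat\theta_t);\hat\theta_t)$, with equality at $p^*$. Together with complementary slackness and (1), this yields
$$\hat L_t(p)\ge\hat L_t(p^*)\ \text{ for all }p\ge0,\qquad \sum_t\hat L_t(p^*)=R^{\rm UB}\ge\mathbb E R^*(\hat{\mathcal H}).\tag{3}$$
Also $p^*\in[0,q]^m$. A resource priced above $q$ would be unused, contradicting complementary slackness.

**Theorem 2.** *For every product prior $\hat{\mathcal P}$ and every law $\mathcal P$ on $\Theta^T$,*
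$$\mathrm{Reg}_T\big(\mathcal P,\mathrm{IGD}(\hat\gamma,T^{-1/2})\big)\le m(5+\bar q^2)\sqrt T+4\bar q\,\mathcal W(\mathcal P,\hat{\mathcal P}).$$

The order is optimal. Already for product measures, every policy has worst-case regret $\Omega(W_T)$ for $W_T\le T$ (JLZ, Theorem 2) and $\Omega(\sqrt T)$ (Arlotto and Gurvich 2019, Lemma 1). Hence the whole ball has the same order of minimax regret as the product measures in it. The coefficient $4\bar q$ is never larger than the coefficient $2(m+1)\bar q$ in the proof of JLZ.

## 5. Dependent Environment Without Prior Estimate

UGD is Algorithm 1 with $\gamma_t=c/T$ and $\eta=T^{-1/2}$. Its dual losses do not depend on the period, so we can also allow perturbations of time. Define the edit distance
$$d_e(\mathcal H,\mathcal H')=\min\Big\{k+\sum_{j=1}^{T-k}\rho(\theta_{s_j},\theta'_{t_j})\Big\},$$
where the minimum is over $0\le k\le T$ and strictly increasing index sequences $(s_j)$ and $(t_j)$. Moving $k$ requests to arbitrary new positions costs at most $k$ in $d_e$, while it can cost $\Theta(T)$ in $d$. Let $\mathcal W_e\le\mathcal W$ be the transport distance with cost $d_e$.

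**Theorem 3.** *Let $T\ge4$. For every law $\mathcal P$ on $\Theta^T$ and every distribution $\mathcal Q$ on $\Theta$,*
$$\mathrm{Reg}_T(\mathcal P,\mathrm{UGD})\le m(5+\bar q^2)\sqrt T+4\min\Big\{\bar q\,\mathcal W(\mathcal P,\mathcal Q^{\otimes T}),\ (1+m\bar q)\,\mathcal W_e(\mathcal P,\mathcal Q^{\otimes T})\Big\}.$$

For a product measure $\mathcal P$, the choice $\mathcal Q=\frac1T\sum_t\mathcal P_t$ recovers the non-stationarity budget of JLZ and their Theorem 5. Their Theorem 4 shows that linear dependence on this budget is necessary. In general, the distance to the nearest i.i.d. sequence accounts for non-stationarity and dependence together.

## 6. Extensions and Discussions

### 6.1. Improved Regret Bound under Quadratic Growth

We return to a product prior and put $\mathcal B=[0,\bar q]^m$.

**Assumption 2.** There is $\mu>0$ such that $\hat L_t(p)-\hat L_t(p^*)\ge\mu\|p-p^*\|^2$ for all $t$ and all $p\in\mathcal B$.

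Conditions of this kind are common in online linear programming (Li and Ye 2022). By convexity, it suffices to check the condition in a fixed neighborhood of $p^*$. For $f=r_tx$ and $g=a_tx$, it holds if $\mathbb E[a_ta_t^\top]$ is uniformly positive definite and the conditional density of $r_t$ is bounded below in a fixed neighborhood of $a_t^\top p^*$.

The next algorithm reacts more strongly to deviations from the plan as the remaining horizon shrinks, in the spirit of the self-adjusting control of Jasin (2014).

**Algorithm 2: IGD with doubling steps.** Let $K=\lceil\log_2(T+1)\rceil$, $n_k=2^{K-k}$, $\beta=3/\mu$ and $\eta_k=\beta/n_k$. Split the horizon into epochs $1,\dots,K$. Epoch $k\ge2$ has $n_k$ periods, and epoch 1 has the remaining periods, at most $n_1$.

1. Start from $p=p^*$.
2. In each period of epoch $k$, act as in Algorithm 1 and update $p\leftarrow\Pi_{\mathcal B}(p-\eta_kv_t)$, using the plan $\hat\gamma$.
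3. Between epochs, set $p\leftarrow\Pi_{\mathcal B}(2p-p^*)$.

**Theorem 4.** *Under Assumptions 1 and 2, for $T\ge2$ and every law $\mathcal P$ on $\Theta^T$, Algorithm 2 has regret at most*
$$C\big(\log T+\mathcal W(\mathcal P,\hat{\mathcal P})\big).$$
*The constant $C$ depends only on $m$, $q$, $\mu$ and $r=\min(\{1\}\cup\{p_i^*:p_i^*>0\})$.*

Both terms are necessary for the multisecretary problem with a uniform prior on $[0,1]$ and $c=T/2$. The optimal regret is $\Theta(\log T)$ when this prior is correct (Bray 2025), and Appendix C1 gives the lower bound $\Omega(W_T)$.

### 6.2. Sub-optimality of Lazy and Multiplicative Updates

A common alternative to IGD prices each resource by its cumulative overspending:
$$p_{t,i}=\phi(z_{t,i}),\qquad z_t=\eta\sum_{j<t}\big(g(\tilde x_j;\theta_j)-\hat\gamma_j\big).\tag{4}$$
Let $\pi_{\phi,\eta}$ denote Algorithm 1 with these prices.

**Definition 1.** A nondecreasing function $\phi:\mathbb R\to[0,\infty)$ is a *price curve* if:

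- it is strictly increasing and unbounded on $[0,\infty)$;
- it is Lipschitz on every half-line $(-\infty,u]$;
- $\phi(-u)\le K_\phi e^{-u}$ for all $u\ge0$ and some $K_\phi\ge1$.

The curve $\phi(u)=u^+$ gives gradient descent with lazy projection (Zinkevich 2003), also known as Euclidean follow-the-regularized-leader. A positive multiple of $e^u$ gives multiplicative weights. For independent requests, all these rules match IGD.

**Proposition 1.** *Let $\phi$ be a price curve and $\eta\in(0,1]$. The regret of $\pi_{\phi,\eta}$ is $O(1/\eta+\eta T+\mathcal W(\mathcal P,\hat{\mathcal P}))$ if $\mathcal P$ is a product measure. It is $O(1/\eta+T\sqrt\eta+\mathcal W(\mathcal P,\hat{\mathcal P}))$ for every $\mathcal P$. The constants depend only on $\phi$, $m$ and $q$.*

**Theorem 5.** *For every price curve $\phi$ there are $q,c_0,T_0>0$ with the following property. For all $T\ge T_0$ and $\eta\in(0,1]$, there are a linear instance with $m\le3$ satisfying Assumption 1, a product prior $\hat{\mathcal P}$ and a law $\mathcal P$ with $\mathcal W(\mathcal P,\hat{\mathcal P})\le1$, such that*
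$$\mathrm{Reg}_T(\mathcal P,\pi_{\phi,\eta})\ge c_0\Big(\min\{T,1/\eta\}+\frac{T\sqrt\eta}{\log T}\Big)\ge c_0\Big(\frac T{\log T}\Big)^{2/3}.$$

On the same instances IGD has regret $O(\sqrt T)$, by Theorem 2. The difference is that rule (4) remembers which of two resources is more overspent even when both prices are nearly zero. At such times, tiny reward changes let the adversary store the sign of a future demand fluctuation in that memory. When the prices rise again, the stored sign becomes a price gap of constant size. The projection in IGD erases this memory.

Theorem 5 concerns a fixed curve, so it does not cover the horizon-dependent tuning of exponential prices in Ghuge et al. (2025). Multiplicative updates are the usual way to obtain logarithmic dependence on $m$. We leave open whether regret $O(\sqrt{T\log m}+W_T)$ is attainable on the whole ball when budgets are proportional to $T$.

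## References

Argue, C. J., A. Gupta, M. Molinaro, S. Singla. 2022. Robust secretary and prophet algorithms for packing integer programs. *SODA*.

Arlotto, A., I. Gurvich. 2019. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* 9(3).

Backhoff-Veraguas, J., D. Bartl, M. Beiglböck, M. Eder. 2020. Adapted Wasserstein distances and stability in mathematical finance. *Finance and Stochastics* 24.

Balseiro, S., R. Kumar, V. Mirrokni, B. Sivan, D. Wang. 2023. Robust budget pacing with a single sample. *ICML*.

Balseiro, S., H. Lu, V. Mirrokni. 2023. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research* 71(1).

Bassily, R., V. Feldman, C. Guzmán, K. Talwar. 2020. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*.

Bray, R. 2025. Logarithmic regret in multisecretary and online linear programs with continuous valuations. *Operations Research*.

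de Rooij, S., T. van Erven, P. Grünwald, W. Koolen. 2014. Follow the leader if you can, hedge if you must. *JMLR* 15.

Diakonikolas, I., D. Kane. 2023. *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press.

Faw, M., S. Singla, Y. Wang. 2026. Online allocation using few samples. arXiv:2609.17343.

Feldman, J. 1976. New K-automorphisms and a problem of Kakutani. *Israel Journal of Mathematics* 24.

Ghuge, R., S. Singla, Y. Wang. 2025. Single-sample and robust online resource allocation. *STOC*. arXiv:2505.02963.

Gofer, E., Y. Mansour. 2016. Lower bounds on individual sequence regret. *Machine Learning* 103.

Jasin, S. 2014. Reoptimization and self-adjusting price control for network revenue management. *Operations Research* 62(5).

Jiang, J., X. Li, J. Zhang. 2025. Online stochastic optimization with Wasserstein-based nonstationarity. *Management Science* 71(11). Statement numbers refer to arXiv:2012.06961.

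Li, M., J. Zhang. 2026. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.

Li, X., C. Sun, Y. Ye. 2023. Simple and fast algorithm for binary integer and online linear programming. *Mathematical Programming* 200(2).

Li, X., Y. Ye. 2022. Online linear programming: Dual convergence, new algorithms, and regret bounds. *Operations Research* 70(5).

Ornstein, D. 1974. *Ergodic Theory, Randomness, and Dynamical Systems*. Yale University Press.

Pflug, G., A. Pichler. 2012. A distance for multistage stochastic optimization models. *SIAM Journal on Optimization* 22(1).

Vera, A., S. Banerjee. 2021. The Bayesian prophet: A low-regret framework for online decision making. *Management Science* 67(3).

Xu, H., O. Shen, P. Glynn, Y. Ye, P. Jaillet. 2026. A single-sample polylogarithmic regret bound for nonstationary online linear programming. arXiv:2603.14673.

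Yang, Z., R. Kumar, C. Kroer. 2026. Online generalized-mean welfare maximization: Achieving near-optimal regret from samples. arXiv:2602.10469.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A. Proofs of Section 3

### A1. Proof of Lemma 1

Write $\rho=\rho(\theta,\theta')$. By symmetry it suffices to prove $h(p;\theta)\le h(p;\theta')+\bar q\rho$. Since $h\ge0$, we may assume $h(p;\theta)>0$. Let $x$ attain this value, and let $I=\{i:g_i(x;\theta)>0\}$. Then $f(x;\theta)>0$, and Assumption 1(c) gives
$$f(x;\theta)>\sum_{i\in I}p_ig_i(x;\theta)\ge\frac{f(x;\theta)}q\sum_{i\in I}p_i .$$
Hence $\sum_{i\in I}p_i<q$.

If $g_i(x;\theta')=0$ for all $i\notin I$, then using $x$ for $\theta'$ gives $h(p;\theta')\ge h(p;\theta)-\rho-q\rho$. Otherwise some $i\notin I$ has $0<g_i(x;\theta')\le\rho$. In that case
$$h(p;\theta)\le f(x;\theta)\le f(x;\theta')+\rho\le q\rho+\rho.$$
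This proves the first claim. The second follows from (1). ∎

### A2. Proof of Lemma 2

If $p_{t,i}>q$, any action using resource $i$ has negative Lagrangian value. Then $g_i(\tilde x_t;\theta_t)=0$ and the price does not rise. Otherwise the price rises by at most $\eta\le1$. So $p_t\in[0,\bar q]^m$.

Suppose $\tilde x_t$ is refused for lack of resource $i$. Then $g_i(\tilde x_t;\theta_t)>0$, so the lost reward is at most $q\,g_i(\tilde x_t;\theta_t)$. Moreover, the virtual consumption of $i$ through period $t$ exceeds $c_i$. Just before it first exceeds $c_i$, this consumption is at least $c_i-1$. Thus, for any price rule,
$$\text{reward}\ \ge\ \sum_tf(\tilde x_t;\theta_t)-q\sum_i(S_i^++1),\qquad S=-\sum_tv_t,\tag{5}$$
where we used $\sum_t\gamma_t\le c$. For Algorithm 1 we have $\eta S\le p_{T+1}$. The subtracted term is therefore at most $mq(\bar q/\eta+1)\le m\bar q^2/\eta$.

Convexity of $z\mapsto\|z^+\|^2$ and the inequality $\|z^+\|\le\|z\|$ give
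$$\|p_t\|^2-2\eta p_t^\top v_t\le\|p_{t+1}\|^2\le\|p_t\|^2-2\eta p_t^\top v_t+m\eta^2 .$$
Summing, we get $-m\bar q^2/(2\eta)\le\sum_tp_t^\top v_t\le m\eta T/2$. The lower bound on $R_\eta$ now follows from (2) and (5). Virtual rewards are nonnegative, so $R_\eta\le\sum_tf(\tilde x_t;\theta_t)$, and (2) gives the upper bound. ∎

### A3. Proof of Lemma 3

Let $\Delta=\ell(p)-\ell'(p')$. The subgradient inequalities give
$$v^\top(p-p')\ge\ell(p)-\ell(p')\ge\Delta-\epsilon,\qquad v'^\top(p-p')\le\ell'(p)-\ell'(p')\le\Delta+\epsilon .$$
Since $\Pi$ is nonexpansive,
$$\begin{aligned}\|p_+-p'_+\|^2&\le\|p-p'-\eta v+\lambda\eta v'\|^2\\&\le\|p-p'\|^2-2\eta(\Delta-\epsilon)+2\lambda\eta(\Delta+\epsilon)+(\lambda+1)^2\eta^2G^2 .\end{aligned}$$
Rearranging proves the lemma. ∎

### A4. Proof of Theorem 1

Run Algorithm 1 on $\mathcal H$ with step $\eta$ and on $\mathcal H'$ with step $2\eta$. In period $t$, apply Lemma 3 on $\mathbb R^m_+$ with $\lambda=2$ and $G^2=m$. By Lemma 1, we may take $\epsilon=\bar q\rho(\theta_t,\theta'_t)$. Both runs start at $0$, so the left sides have a nonnegative sum. Therefore
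$$D_\eta(\mathcal H)\ge D_{2\eta}(\mathcal H')-3\bar q\,d(\mathcal H,\mathcal H')-\tfrac92m\eta T .\tag{6}$$
Combining this with Lemmas 1 and 2, for every $\eta\le1$,
$$R^*(\mathcal H)-R_\eta(\mathcal H)\le R^*(\mathcal H')-D_{2\eta}(\mathcal H')+4\bar q\,d(\mathcal H,\mathcal H')+5m\eta T+\frac{m\bar q^2}\eta .\tag{7}$$
For $\eta\le1/2$, Lemma 2 also gives $D_{2\eta}(\mathcal H')\ge R_{2\eta}(\mathcal H')-m\bar q^2/(4\eta)$. Substituting this in (7) completes the proof. ∎

## Appendix B. Proofs of Sections 4 and 5

### B1. Proof of Theorem 2

Fix any coupling, and apply (7) with $\mathcal H'=\hat{\mathcal H}$ and $\eta=T^{-1/2}$. The price $p'_t$ of the faster run is a function of $\hat\theta_1,\dots,\hat\theta_{t-1}$. It is therefore independent of $\hat\theta_t$, whatever the coupling. By (3),
$$\mathbb E D_{2\eta}(\hat{\mathcal H})=\sum_t\mathbb E\hat L_t(p'_t)\ge R^{\rm UB}\ge\mathbb ER^*(\hat{\mathcal H}).$$
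Take expectations in (7), and then the infimum over couplings. ∎

### B2. Proof of Theorem 3

Here $\ell_t=\ell$ does not depend on $t$. For $\mathcal H'\sim\mathcal Q^{\otimes T}$, independence and (1) give
$$\mathbb ED_{2\eta}(\mathcal H')\ge T\inf_{p\ge0}\mathbb E\,\ell(p;\theta'_1)\ge\mathbb ER^*(\mathcal H').$$
So (7) proves the bound with $\mathcal W$. For the other bound, it suffices to prove (7) with $\bar q\,d$ replaced by $Md_e$, where $M=1+m\bar q$.

Fix an alignment attaining $d_e$, with $k$ unmatched requests in each sequence. Advance the two runs along it, both together on a matched pair and one alone on an unmatched request. Since $2\eta\le1$, both runs stay in $[0,\bar q]^m$, where $0\le\ell\le M$.

Consider the potential $\|p-p'\|^2/(2\eta)$. On matched pairs we use Lemma 3. On an unmatched request $\theta$ of $\mathcal H$, the potential grows by at most
$$v^\top(p'-p)+\tfrac12m\eta\le\ell(p';\theta)-\ell(p;\theta)+\tfrac12m\eta\le\ell(p;\theta)+M+\tfrac12m\eta .$$
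On an unmatched request $\theta'$ of $\mathcal H'$, it grows by at most
$$2v'^\top(p-p')+2m\eta\le2\ell(p;\theta')-2\ell(p';\theta')+2m\eta\le-\ell(p';\theta')+2M+2m\eta .$$
Summing gives (6) with $Md_e$ in place of $\bar q\,d$. Finally, (1), Lemma 1 and $h\in[0,1]$ give $R^*(\mathcal H)\le R^*(\mathcal H')+Md_e$. With Lemma 2, this is the required version of (7). ∎

## Appendix C. Proofs of Section 6

### C1. Proof of Theorem 4

Fix a coupling and put $W=\mathbb E\,d(\mathcal H,\hat{\mathcal H})$. Let $d_k$ be the part of $d(\mathcal H,\hat{\mathcal H})$ that falls in epoch $k$. Constants $C$ depend only on $m,q,\mu,r$.

Within epoch $k$, let $u_1,u_2,\dots,u_{\rm end}$ be the successive values of $p-p^*$, the last taken just before doubling. Put
$$E_k=\frac{\|u_1\|^2}{\eta_k},\qquad M_k=\max_j\frac{\|u_j\|^2}{\eta_k},\qquad\sigma^2=m\eta_k^2n_k=m\beta\eta_k .$$

For a deterministic $a\in\mathcal B-p^*$, let $p^*+V_j(a)$ be the run with step $\eta_k$ on the *unperturbed* requests of the epoch, started at $p^*+a$. Lemma 3 with $\lambda=1$ gives, on every path and for all $a$ and $j$,
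$$\|u_j-V_j(a)\|^2\le\|u_1-a\|^2+4\sigma^2+4\eta_k\bar q\,d_k .\tag{8}$$

**Step 1: unperturbed runs.** Fix $a$. Write $V_j=V_j(a)$, let $\hat v_j$ be the subgradients of this run, and put $X_j=(\|V_j\|^2+\sigma^2)^{1/2}$. Nonexpansiveness of the projection and concavity of the square root give
$$X_{j+1}\le X_j-\frac{\eta_k\hat v_j^\top V_j}{X_j}+\frac{\sigma}{2n_k}.$$
By convexity and Assumption 2, the mean of $\hat v_j^\top V_j$ given the earlier unperturbed requests is at least $\mu\|V_j\|^2$. Also $\|V_j\|^2/X_j\ge X_j-\sigma\ge0$. Hence
$$X_{j+1}\le X_j-\frac3{n_k}(X_j-\sigma)+\frac\sigma{2n_k}+\chi_j,\tag{9}$$
where the $\chi_j$ are martingale differences with $|\chi_j|\le2\eta_k\sqrt m$.

Take $a=0$ and drop the nonpositive term in (9). Doob's inequality gives $\mathbb E\max_j\|V_j(0)\|^2\le C\sigma^2$. By (8),
$$\mathbb EM_k\le C(1+\mathbb EE_k+\mathbb Ed_k).\tag{10}$$

Now let $n_k\ge4$, and allow only $a=0$ if $k=1$. Unrolling (9), using $e^{-3}<1/20$, and applying Azuma's inequality gives a random variable $N_a$ with
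$$\|V_{\rm end}(a)\|\le\frac{\|a\|}{20}+\frac32\sigma+N_a,\qquad\Pr(N_a>b)\le e^{-b^2/(8\sigma^2)}\quad(b\ge0).$$

**Step 2: all starting points at once.** The starting point $u_1$ may depend on future requests, so we need a uniform bound. Let $\mathcal N$ be a maximal $\sigma$-separated subset of $\mathcal B-p^*$, or $\mathcal N=\{0\}$ if $k=1$. It has at most $(2j+1)^m$ points of norm at most $j\sigma$. For $N=\max_{a\in\mathcal N}(N_a-\|a\|/5)^+$, a union bound gives
$$\Pr(N>b)\le e^{-b^2/(8\sigma^2)}\sum_{j\ge1}(2j+1)^me^{-(j-1)^2/200}.$$
Thus $\mathbb EN^2\le C\sigma^2$. Choose $a\in\mathcal N$ within distance $\sigma$ of $u_1$. Then (8) yields
$$\|u_{\rm end}\|\le\tfrac14\|u_1\|+4\sigma+N+2\sqrt{\eta_k\bar q\,d_k}.$$
Between epochs, $\|u\|$ at most doubles and the step size doubles. Hence
$$E_{k+1}\le\frac{2\|u_{\rm end}\|^2}{\eta_k}\le\frac{E_k}2+\frac{128\sigma^2+8N^2}{\eta_k}+32\bar q\,d_k .$$
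If $n_k\le2$, then $E_{k+1}\le C$ because $\mathcal B$ is bounded. Since $E_1=0$, summing over $k$ and using (10) gives
$$\sum_k\mathbb E(E_k+M_k)\le C(K+W).\tag{11}$$

**Step 3: budget imbalance.** Let $I=\{i:p_i^*>0\}$. With $S$ as in (5), put
$$\Delta=\sum_{i\in I}|S_i|+\sum_{i\notin I}S_i^+.$$
Let $k$ be the first epoch in which some $\|u_j\|\ge r$, or $k=K$ if there is none.

Before epoch $k$, no coordinate is clipped at $\bar q$ and no coordinate in $I$ is clipped at $0$, since either would make $\|u\|\ge r$. So during that time, the current step size times the running value of $S_i$ equals $u_i$ for $i\in I$. For $i\notin I$ it is at most $u_i$.

The running value of $\Delta$ at the start of epoch $k$ is therefore at most $2mn_k/\beta$. Fewer than $2n_k$ periods remain, so $\Delta\le Cn_k$. By the choice of $k$, either $n_k=1$ or $n_k\le\beta M_k/r^2$. Thus (11) gives $\mathbb E\Delta\le C(K+W)$.

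**Step 4: reward.** In epoch $k$, let $p'_t$ be the run on the unperturbed requests with step $2\eta_k$, started at $p^*$. Lemma 3 with $\lambda=2$ gives, with sums over the epoch,
$$\sum_t\ell_t(p_t;\theta_t)\ge\sum_t\ell_t(p'_t;\hat\theta_t)-3\bar q\,d_k-\tfrac92m\beta-\tfrac12E_k.$$
Expanding $\|u_{j+1}\|^2$ gives $\sum_t(p_t-p^*)^\top v_t\le\frac12E_k+\frac12m\beta$. Sum over the epochs and use (2), (3), (11) and the independence of $p_t'$ and $\hat\theta_t$. We obtain
$$\mathbb E\sum_tf(\tilde x_t;\theta_t)\ge R^{\rm UB}+\mathbb E\,p^{*\top}S-C(K+W).$$
Here $|p^{*\top}S|\le q\Delta$. By (5), refusals cost at most $q(\Delta+m)$. Finally, $\mathbb ER^*(\mathcal H)\le R^{\rm UB}+\bar qW$ by Lemma 1 and (3). Taking the infimum over couplings proves the theorem. ∎

**Necessity of the term $W_T$.** Take the uniform multisecretary prior with $T$ even and $c=T/2$. Let $w\le T/2$ be an integer and $n=T-w$. Replace the last $w$ rewards either all by $0$ or all by $1$. Each of these two laws is at distance $w/2$ from the prior. Choose between them by a fair coin.

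A unit saved for the last $w$ periods earns at most $1/2$ in expectation. Pricing the first $n$ periods at $1/2$ then shows that any policy earns at most $c/2+n/8=3n/8+w/4$.

The largest $j$ of $n$ uniform variables have expected sum $j-j(j+1)/(2n+2)$. Using $j=(n\pm w)/2$ in the two cases, the offline mean is at least $(3n+3w-1)/8$. So the regret is at least $(w-1)/8$ under one of the two laws.

### C2. Proof of Proposition 1

Let $\Phi(u)=\int_{-\infty}^u\phi$, and choose $\bar u>0$ with $\phi(\bar u)>q$. As in Lemma 2, $z_{t,i}\le\bar u+1$. So the prices are bounded, they move by $O(\eta)$ per period, and $S_i\le(\bar u+1)/\eta$.

Since $\phi$ is Lipschitz on this range,
$$\sum_i\Phi(z_{t+1,i})\le\sum_i\Phi(z_{t,i})-\eta p_t^\top v_t+O(\eta^2).$$
As $\Phi\ge0$, we get $\sum_tp_t^\top v_t\le O(1/\eta+\eta T)$. By (2), (3), (5) and Lemma 1, under any coupling the regret is at most
$$R^{\rm UB}-\mathbb E\sum_t\ell_t(p_t;\hat\theta_t)+2\bar q\,\mathbb E\,d(\mathcal H,\hat{\mathcal H})+O(1/\eta+\eta T).$$

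If $\mathcal P$ is a product measure, couple the periods separately. Then $p_t$ is independent of $\hat\theta_t$, and the difference of the first two terms is nonpositive by (3).

In general, this difference is at most $-\mathbb E\sum_tp_t^\top\zeta_t$, where the vectors $\zeta_t=\hat\gamma_t-g(\hat x_t(\hat\theta_t);\hat\theta_t)$ are independent and centered. Split time into blocks of length $\lceil1/\eta\rceil$. On each block the prices have total variation $O(1)$. Summation by parts bounds the block's contribution by a constant times the largest norm of a partial sum of its $\zeta_t$. By Doob's inequality, this has mean $O(\eta^{-1/2})$. There are at most $\eta T+1$ blocks, which gives the second bound. ∎

### C3. Proof of Theorem 5

With $\Phi$ as in C2, put
$$A=3\Phi(2)+3\phi(4)+1,\qquad s=\frac1{8A},\qquad q=\frac1s,\qquad X=\frac{T\sqrt\eta}{\log T}.$$

**Small step sizes.** Take one resource, $\mathcal X=[0,1]$, $g=sx$ and $c=s\lfloor T/2\rfloor$. The last $\lfloor T/2\rfloor$ requests have reward $x$, the earlier ones have reward $x/2$, and the prior is exact. The plan spends nothing on the early requests. Since $s\phi(1)<1/2$, the policy accepts at least $j=\min\{\lfloor T/2\rfloor,\lfloor1/\eta\rfloor\}$ of them. Its regret is at least $j/2$.

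This proves the theorem when $X\le C_1/\eta$, for any fixed $C_1\ge1$. From now on assume $X>C_1/\eta$, with $C_1$ chosen at the end. In particular, $\eta\ge(\log T/T)^{2/3}$.

**Requests.** There are three resources, indexed $0,1,2$, each with budget $2sT$. Let $\mathcal X=\{x\in\mathbb R_+^2:x_1+x_2\le1\}$, with $f$ and $g$ linear. Put $e=(0,1,-1)$, $p^*=(A,0,0)$ and $\delta=1/(2T)$. Under the prior, the two nonzero vertices of $\mathcal X$ are as follows.

- The *standard* action earns $1/2$ and consumes $b_t=2s\mathbf 1+s\xi_te$.
- The *alternative* earns $1/2+s\,p^{*\top}w_t-\kappa_t$ and consumes $b_t+sw_t$.

Here $w_t\in[-1,1]^3$ and $\kappa_t\in(0,1/8]$ are deterministic. In designated noise periods, $w_t=0$ and the $\xi_t$ are independent uniform signs. In all other periods $\xi_t=0$. So the prior is a product measure.

The true sequence is obtained by adding a *bonus* $2\delta$ to the reward of the alternative in some periods. Hence $\mathcal W(\mathcal P,\hat{\mathcal P})\le1$. Both actions have rewards in $[0,1]$ and consumptions in $[s,3s]^3$, so Assumption 1 holds.

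Under the prior, the standard action is the unique Lagrangian maximizer at $p^*$. Always taking it uses each budget exactly in expectation. It is therefore the unique optimal solution of the relaxation, and $\hat\gamma_t=2s\mathbf 1$.

**State of the policy.** Let
$$a=\eta s,\qquad n=\lceil1/a\rceil,\qquad\bar\tau=na\in[1,2],\qquad J=\Big\lceil\frac{2+\log(K_\phi/\delta)}a\Big\rceil .$$
Write the state in (4) as $z=(z_0,\,y+\tau,\,y-\tau)$, and let $p_0,p_1,p_2$ be the current prices. In period $t$ the state moves by $a\xi_te$, plus $aw_t$ if the alternative is chosen.

All coordinates of $z$ will stay at most $4$. Then the standard action beats the zero action, because $6s\phi(4)<1/2$. The advantage of the alternative over the standard action is
$$s(p^*-p)^\top w_t-\kappa_t+\text{bonus}.\tag{12}$$

**One cycle.** The horizon is filled with cycles of length $2J+7n$. Leftover periods have $w_t=0$ and no bonus. We set $\kappa_t=\delta$ except in phase 5.

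Each cycle starts with $y=0$. The first starts with $\tau=0$, and later ones start with $|\tau|=\bar\tau$. Let $Z$ be the sum of the $n$ signs in the cycle, and let $\omega$ be the sign of $Z$, with $\omega=1$ if $Z=0$.

1. *Lower* ($J$ periods). Set $w_t=-\big(\frac{p_1+p_2}{A-p_0},1,1\big)$ and give the bonus. Then (12) equals $\delta$, so the alternative is chosen. At the end, $y=-Ja$.

2. *Write* ($4n$ periods). Set $w_t=e$ for $2n$ periods and then $w_t=-e$ for $2n$ periods. While $|\tau|\le2$ we have $p_1,p_2\le\delta$, so the alternative is chosen exactly when the bonus is given. The adversary gives the bonuses that move $\tau$ monotonically to $\omega\bar\tau$. This is the only use of future information.

3. *Raise* ($J$ periods). Proceed as in phase 1 with the sign of $w_t$ reversed. At the end, $y=0$.

4. *Noise* ($n$ periods, no bonus). The signs move $\tau$ to $\omega(\bar\tau+a|Z|)$, so $|\tau|\le4$ throughout.

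5. *Reset* ($2n$ periods, no bonus). Let $\psi(\tau)=\phi(\tau)-\phi(-\tau)$, which is odd and strictly increasing. Set $\kappa_t=\kappa:=s\psi(\bar\tau+a/2)$. Use $w_t=-e$ for $n$ periods and then $w_t=e$ for $n$ periods. By (12), the first kind of alternative is chosen exactly when $\tau>\bar\tau+a/2$, and the second exactly when $\tau<-\bar\tau-a/2$. There are no ties, since $\tau\in a\mathbb Z$. So exactly $|Z|$ alternatives are chosen, and $\tau$ returns to $\omega\bar\tau$.

**The construction is well defined.** The vectors $w_t$ in phases 1 and 3 depend only on $z_0$, $y$ and $|\tau|$. By induction, these three quantities are deterministic in those phases. So the $w_t$ are deterministic, as required.

We also need $z_0\le1$ throughout. This gives $A-p_0>2\phi(4)\ge p_1+p_2$, and hence $w_t\in[-1,1]^3$. Consider the convex function
$$F(z)=\sum_i\Phi(z_i)-Az_0,$$
whose gradient is $p-p^*$.

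- A step of phase 1 or 3 is orthogonal to this gradient, so it does not decrease $F$.
- Phase 2 as a whole does not decrease $|\tau|$. Since $F$ is even and convex in $\tau$, it does not decrease $F$.
- Phases 4 and 5 together restore the state.

Thus $F(z)\ge F(0)\ge0$ after each step of phases 1 and 3, which are the only steps that move $z_0$. If $z_0\le1$ before such a step, then all coordinates are at most $2$ after it. Hence $Az_0\le3\Phi(2)<A$, which closes the induction.

**Regret.** Let $Z_1,Z_2,\dots$ be the noise sums of the cycles. Over the chosen alternatives, the terms $s\,p^{*\top}w_t$ add up to $Az_{T+1,0}/\eta\le A/\eta$. The actual reward is at most the virtual reward, which is at most
$$\frac T2+\frac A\eta+\delta T-\kappa\sum_j|Z_j| .$$

Offline, one can take the standard action in all but $|\sum_t\xi_t|$ periods, because each skipped period frees at least $s$ of every resource. So $\mathbb ER^*\ge T/2-\sqrt T/2$.

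For large $T$ there are $\Omega(\eta T/\log T)$ cycles. Also $\kappa\ge s\psi(1)$, and Khintchine's inequality gives $\mathbb E|Z_j|\ge\sqrt{n/2}\ge(2\eta)^{-1/2}$. Thus, for some $c_1>0$ depending only on $\phi$,
$$\mathrm{Reg}_T(\mathcal P,\pi_{\phi,\eta})\ge c_1X-\frac A\eta-\sqrt T .$$
Choose $C_1=\max\{1,2A/c_1\}$. Since $X\ge(T/\log T)^{2/3}$, the right side is at least $c_1X/4\ge c_1(X+1/\eta)/8$ for large $T$.

This proves the first inequality of the theorem. The second follows by comparing $\eta$ with $(\log T/T)^{2/3}$. ∎
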